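\documentclass{article}
\usepackage{amsmath,amssymb}

\renewenvironment{abstract}{\section*{Abstract}\small}{}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{notation}[definition]{Notation}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{remark}[definition]{Remark}
\makeatletter
\renewcommand{\@begintheorem}[2]{\trivlist\item[\hskip\labelsep{\bf #1\ #2}]}
\makeatother
\newenvironment{proof}{\trivlist\item[\hskip\labelsep{\bf Proof}]}{\hfill$\blacksquare$\endtrivlist}

\newcommand{\nm}{\mathrel{\mid\!\sim}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\vt}{\mathbf{t}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\FOUR}{\mathcal{FOUR}}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\down}{{\downarrow}}
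\newcommand{\step}[1]{\par\medskip\noindent{\it #1}}

\title{The Price of Coherency Preservation for Preferential(-discriminative) Consequence Relations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A preferential consequence relation is coherency preserving when it derives a contradiction only from premises that already entail one. We ask which plausible inferences such a relation can make. We work in semantic structures that obey the De Morgan laws, are closed under substitution, and are compact. The answer depends on the single formula $(p\wedge\neg p)\vee(q\wedge\neg q)$. If it entails a contradiction, every preferential relation agrees on inconsistent premises with a coherency preserving one. If it does not, as in Belnap's $\FOUR$, a coherency preserving relation draws only the monotonic conclusions from inconsistent premises, provided that the formulas use only the classical connectives and the premises omit an atom. For every truth-functional expansion of $\FOUR$, we characterize the possible behaviours on all inconsistent premises, with neither proviso. Finally, we characterize the finite sets of defaults that a coherency preserving relation can accept. For structures given by a finite matrix in which the empty set is consistent, recognizing these sets is $\Theta^p_2$-complete in the first case and $\Pi^p_2$-complete in the second. In $\FOUR$, it is $\Pi^p_3$-complete if definability must be preserved too.
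\end{abstract}

\section{Introduction}

A paraconsistent logic lets us reason from contradictory information. A preference between models, as in \cite{KLM90}, lets us go beyond incomplete information, by accepting whatever holds in the preferred models. The two devices have often been combined, e.g.\ in \cite{Pri91,AA98,BN05a}. One purpose of the combination is to keep drawing plausible conclusions when the premises contain a conflict.

It is reasonable to tolerate the contradictions one is given while refusing to create any. Ben-Naim \cite{BN05a} expressed this by a property called {\it Coherency Preservation}: if the premises entail no contradiction, then no contradiction holds in all their preferred models. He used it to characterize preferential-discriminative relations, which discard a conclusion whenever its negation is concluded as well. In Belnap's logic $\FOUR$ \cite{Bel77}, all the discriminative families covered by his characterizations are coherency preserving. The property plays the same role in \cite{BN05b}.

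We ask what this property costs: {\it which plausible inferences can be made by a preferential relation that never creates a contradiction?} One might expect no restriction on inconsistent premises, since the definition does not mention them. In $\FOUR$, the opposite is true. From inconsistent premises that omit at least one atom, a coherency preserving relation concludes only what follows monotonically. A conflict about a single atom thus disables every default, whatever its subject.

We determine the extent of this phenomenon for all compact, substitution-closed semantic structures obeying the De Morgan laws. They fall into two classes, according to whether
$$\theta := (p\wedge\neg p)\vee(q\wedge\neg q)$$
entails a contradiction. If it does, Coherency Preservation puts no constraint on inconsistent premises. If it does not, the collapse just described occurs for all formulas built with the classical connectives. For finite matrices, the same test determines the complexity of deciding whether a set of defaults can be accepted. For the truth-functional expansions of $\FOUR$, we also obtain an exact answer for arbitrary formulas and arbitrary inconsistent premises.

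Let us situate these results. In classical logic, Coherency Preservation is the usual consistency preservation \cite{Mak94}. The sets of defaults compatible with it are described by the tolerance test of Adams \cite{Ada75} and of Goldszmidt and Pearl \cite{GP91}; see \cite{EL00} for complexity. Our criterion extends that test. Priest's Reassurance \cite{Pri91}, studied for four values in e.g.\ \cite{Sku17}, is a different requirement: it preserves non-triviality. It is known that $\theta$ behaves differently from a single contradiction, and this is used by Rivieccio \cite{Riv12} and P\v{r}enosil \cite{PreA} to separate monotonic extensions of $\FOUR$. The compatibility relation on which our proofs rest is standard in the semantics of negation \cite{Dun93}, and related graphs appear in \cite{PreA}. P\v{r}enosil \cite{PreB} classifies expansions of $\FOUR$ through the relations their connectives preserve, and we follow this method. To our knowledge, the effect of Coherency Preservation on inconsistent premises, and the corresponding consistency problem for defaults, have not been investigated.

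Section~\ref{secBack} fixes the framework and gives an example of the collapse. Section~\ref{secContrib} contains the results and their proofs. Section~\ref{secConc} concludes.

\section{Background}\label{secBack}

\subsection{Semantic structures}

\subsubsection{Definitions and properties}

We keep the notation of \cite{BN05a}. Throughout, $\cA$ is a finite or infinite set of atoms, containing at least two atoms $p$ and $q$. The set $\cF$ consists of the formulas built from $\cA$ with $\true$, $\false$, $\neg$, $\vee$, $\wedge$, and possibly further finitary connectives. Formulas without further connectives are called {\it basic}.

\begin{notation}
A {\it semantic structure} is a triple $\langle\cF,\cV,\models\rangle$, where $\cV$ is a set of valuations and ${\models}\subseteq\cV\times\cF$. For $\Gamma\subseteq\cF$ and $V\subseteq\cV$, put
\begin{align*}
M_\Gamma &:= \{v\in\cV : v\models\alpha \text{ for all } \alpha\in\Gamma\}, &
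T(V) &:= \{\alpha\in\cF : V\subseteq M_\alpha\},\\
\bC &:= \{V\subseteq\cV : \text{no } \alpha \text{ has } V\subseteq M_\alpha\cap M_{\neg\alpha}\}, &
\bD &:= \{M_\Gamma : \Gamma\subseteq\cF\}.
\end{align*}
We write $\Gamma\vdash\alpha$ for $M_\Gamma\subseteq M_\alpha$. The members of $\bD$ are {\it definable}. A set $\Gamma$ is {\it consistent} iff $M_\Gamma\in\bC$, and a valuation $v$ is {\it consistent} iff $\{v\}\in\bC$. Braces around singletons are often dropped.
\end{notation}

\begin{definition}
A {\it De Morgan structure} is a semantic structure with the three following properties.
\begin{description}
\item[Connectives.] For all $\alpha,\beta\in\cF$,
\begin{gather*}
M_{\alpha\vee\beta}=M_\alpha\cup M_\beta,\qquad M_{\alpha\wedge\beta}=M_\alpha\cap M_\beta,\qquad M_{\neg\neg\alpha}=M_\alpha,\\
M_{\neg(\alpha\vee\beta)}=M_{\neg\alpha}\cap M_{\neg\beta},\qquad M_{\neg(\alpha\wedge\beta)}=M_{\neg\alpha}\cup M_{\neg\beta},\\
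M_{\true}=M_{\neg\false}=\cV,\qquad M_{\false}=M_{\neg\true}=\emptyset.
\end{gather*}
\item[Substitution.] For every $v\in\cV$ and every substitution $\sigma$, there is $v^\sigma\in\cV$ such that, for all $\alpha$, $v^\sigma\models\alpha$ iff $v\models\sigma(\alpha)$.
\item[Compactness.] $\cV$ is compact in the topology generated by the sets $M_\alpha$ and their complements (no separation axiom is required).
\end{description}
The structure is {\it tame} if $\theta$ is inconsistent, and {\it wild} otherwise.
\end{definition}
Apart from the constants, the first property is assumption $(A3)$ of \cite{BN05a}. We will use some easy facts without mention. Definable sets are closed, hence compact. The family $\bD$ is closed under intersections and finite unions, since $M_\Gamma\cup M_\Delta$ is defined by $\{\gamma\vee\delta:\gamma\in\Gamma,\ \delta\in\Delta\}$. Any superset of a member of $\bC$ is in $\bC$.

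A {\it finite matrix} consists of a finite set of values, a subset of designated values, and a truth table for each connective. Its valuations are all the assignments of values to atoms, and a formula is satisfied when its value is designated. Substitution then holds trivially, and Compactness follows from Tychonoff's theorem.

\subsubsection{The structures defined by $\FOUR$ and $J_3$}\label{secFour}

The values of $\FOUR$ are $\bot=\emptyset$, $\vf=\{0\}$, $\vt=\{1\}$, and $\top=\{0,1\}$. Those containing $1$ are designated. Negation exchanges $\vt$ and $\vf$ and fixes $\top$ and $\bot$. Disjunction and conjunction are join and meet in the lattice with top $\vt$, bottom $\vf$, and $\top,\bot$ incomparable. The constants denote $\vt$ and $\vf$. By the $\FOUR$ structure we mean this matrix over the basic formulas. As in \cite{BN05a}, the $J_3$ structure is obtained by deleting the value $\bot$. Both are De Morgan structures.

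For four-valued assignments, $u\leq u'$ means that $u(a)\subseteq u'(a)$ for every atom $a$. The {\it conflation} $x\mapsto x^*$ exchanges $\top$ and $\bot$ and fixes $\vt$ and $\vf$. We apply it to assignments atom by atom; it reverses $\leq$. An assignment is {\it classical} if it uses only $\vt$ and $\vf$.

The basic connectives are monotone for inclusion and commute with conflation. Consequently, in $\FOUR$, definable sets are upward closed, and $u^*\models\alpha$ iff $u\not\models\neg\alpha$. The latter fact gives {\it Contraposition}: if $\alpha\vdash\beta$, then $\neg\beta\vdash\neg\alpha$.

\begin{notation}
In a De Morgan structure, the {\it trace} of $v$ is the four-valued assignment $\bar v$ such that $1\in\bar v(a)$ iff $v\models a$, and $0\in\bar v(a)$ iff $v\models\neg a$. By induction, $v$ satisfies a basic formula iff $\bar v$ satisfies it in $\FOUR$.
\end{notation}

\subsection{Choice functions and consequence relations}

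\subsubsection{Definitions}

\begin{definition}
A {\it choice function} assigns to each $V\in\bD$ a subset $\mu(V)\subseteq V$. With $V$ and $W$ ranging over $\bD$, it is
\begin{itemize}
\item {\it coherent} iff $V\subseteq W$ implies $\mu(W)\cap V\subseteq\mu(V)$;
\item {\it locally monotonic} (LM) iff $\mu(W)\subseteq V\subseteq W$ implies $\mu(V)\subseteq\mu(W)$;
\item {\it definability preserving} (DP) iff always $\mu(V)\in\bD$;
\item {\it coherency preserving} (CP) iff $V\in\bC$ implies $\mu(V)\in\bC$.
\end{itemize}
A coherent $\mu$ defines a {\it preferential relation}: $\Gamma\nm\alpha$ iff $\mu(M_\Gamma)\subseteq M_\alpha$. Its {\it preferential-discriminative relation} requires also $\mu(M_\Gamma)\not\subseteq M_{\neg\alpha}$. A relation is called CP, CP DP, etc.\ if it is defined by a coherent choice function with those properties.
\end{definition}
These definitions come from \cite{BN05a}. By a theorem of Schlechta \cite{Sch00}, the coherent choice functions are exactly those induced by a preference between states labelled by valuations. We will work with choice functions only.

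\subsubsection{Example with the $\FOUR$ semantic structure}\label{secEx}

Suppose $r$ makes $s$ plausible, and we want to keep this inference despite a conflict about $p$. So, put $\gamma:=r\wedge p\wedge\neg p$ and let $\nm$ be any preferential relation with $\gamma\nm s$. Consider $\delta:=\neg s\wedge q\wedge\neg q$.

The formula $\gamma\vee\delta$ is consistent. Indeed, let $u$ give $r,s,p,q$ the values $\vt,\vf,\top,\bot$. Then $u\models\gamma$ and $u^*\models\delta$, and a formula with value $\top$ in $u$ has value $\bot$ in $u^*$.

By Coherence, every chosen model of $\gamma\vee\delta$ satisfies
$$\beta:=(s\wedge p\wedge\neg p)\vee(\neg s\wedge q\wedge\neg q).$$
But each disjunct of $\beta$ entails $(\neg s\vee\neg p\vee p)\wedge(s\vee\neg q\vee q)$, that is, $\neg\beta$. Hence $\gamma\vee\delta\nm\beta$ and $\gamma\vee\delta\nm\neg\beta$, and $\nm$ is not CP.

\section{Contributions}\label{secContrib}

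After some lemmas in Section~\ref{secComp}, we establish:
\begin{itemize}
\item a dichotomy for all De Morgan structures (Section~\ref{secGen});
\item a collapse of CP DP relations on all inconsistent premises, under Contraposition and in $J_3$ (Section~\ref{secDP});
\item a characterization of the behaviour of CP relations on inconsistent premises, for all truth-functional expansions of $\FOUR$ (Section~\ref{secExp});
\item a characterization of the finite sets of defaults accepted by CP relations (Section~\ref{secBases}), and its complexity for finite matrices (Section~\ref{secCx}).
\end{itemize}

\subsection{Compatible valuations}\label{secComp}

In this section, we fix a De Morgan structure.

\begin{definition}
Valuations $v$ and $w$ are {\it compatible}, written $v\asymp w$, iff there is no $\alpha$ with $v\models\alpha$ and $w\models\neg\alpha$. The two members of a compatible pair may be equal.
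\end{definition}
The relation $\asymp$ is symmetric, and $v\asymp v$ iff $v$ is consistent. If $v\asymp w$, then $v^\sigma\asymp w^\sigma$ for each $\sigma$. Looking at literals, we also see that $v\asymp w$ implies $\bar v\leq\bar w^*$. In $\FOUR$ the converse holds, by the facts of Section~\ref{secFour}.

\begin{lemma}\label{lemPair}
A set containing a compatible pair belongs to $\bC$. Conversely, every compact member of $\bC$ contains a compatible pair.
\end{lemma}

\begin{proof}
The first claim is immediate. Let $V$ be compact and contain no compatible pair. As $\emptyset\notin\bC$, we may suppose $V\neq\emptyset$. For $v,w\in V$, choose $\alpha_{v,w}$ with $v\models\alpha_{v,w}$ and $w\models\neg\alpha_{v,w}$.

Fix $v$. Finitely many sets $M_{\neg\alpha_{v,w}}$ cover $V$. The conjunction $\alpha_v$ of the corresponding $\alpha_{v,w}$ satisfies $v\models\alpha_v$ and $V\subseteq M_{\neg\alpha_v}$. Next, finitely many sets $M_{\alpha_v}$ cover $V$. The disjunction $\alpha$ of the corresponding $\alpha_v$ satisfies $V\subseteq M_\alpha\cap M_{\neg\alpha}$.
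\end{proof}
In particular, $\FOUR$ is wild, whereas $J_3$ and classical logic are tame. The next lemma explains the role of $\theta$.

\begin{lemma}\label{lemTheta}
\begin{description}
\item[$(0)$] In a tame structure, every compatible pair has a consistent member. Hence, every compact member of $\bC$ contains a consistent valuation.
\item[$(1)$] In a wild structure, for every four-valued assignment $u$, there are compatible $v,w$ with $\bar v=u$ and $\bar w=u^*$.
\end{description}
\end{lemma}

\begin{proof}
{\it Proof of $(0)$.} Suppose $v\asymp w$, $v\models\alpha\wedge\neg\alpha$, and $w\models\beta\wedge\neg\beta$. Take $\sigma$ with $\sigma(p)=\alpha$ and $\sigma(q)=\beta$. Then $v^\sigma$ and $w^\sigma$ are compatible models of $\theta$, so the structure is wild.

\step{Proof of $(1)$.} By Lemma~\ref{lemPair}, $\theta$ has compatible models $v_0,w_0$. By symmetry between $p$ and $q$, suppose $\bar v_0(p)=\top$. Then $\bar w_0(p)=\bot$. As $w_0\models\theta$, we get $\bar w_0(q)=\top$, and so $\bar v_0(q)=\bot$. Let $\sigma(a)$ be $\true$, $\false$, $p$, or $q$, according as $u(a)$ is $\vt$, $\vf$, $\top$, or $\bot$. Take $v=v_0^\sigma$ and $w=w_0^\sigma$.
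\end{proof}
We now isolate the mechanism of Section~\ref{secEx}, by which CP constrains sets outside $\bC$.

\begin{lemma}\label{lemKey}
Let $\mu$ be a CP coherent choice function and $W\in\bD\setminus\bC$. If an inconsistent valuation $w$ is compatible with an element of $W$, then it is compatible with an element of $M_{T(\mu(W))}$.
\end{lemma}

\begin{proof}
Put $W':=M_{T(\mu(W))}$ and $Z:=M_{T(w)}$. Since $W'\subseteq W$ and $w$ is inconsistent, neither set is in $\bC$. However, $W\cup Z$ is definable and contains a compatible pair. So $\mu(W\cup Z)\in\bC$. By Coherence,
$$\mu(W\cup Z)\subseteq\mu(W)\cup Z\subseteq W'\cup Z.$$
Thus $W'\cup Z\in\bD\cap\bC$, and this set contains a compatible pair. The pair lies neither inside $W'$ nor inside $Z$. Hence $v\asymp z$ for some $v\in W'$ and $z\in Z$. As $T(w)\subseteq T(z)$, we get $v\asymp w$.
\end{proof}

\subsection{The general case}\label{secGen}

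\begin{proposition}\label{propDich}
Consider a De Morgan structure.
\begin{description}
\item[$(0)$] Suppose it is tame. Then every preferential relation agrees on all inconsistent sets of premises with a CP preferential relation. If the former is LM, the latter can be taken LM.
\item[$(1)$] Suppose it is wild. Let $\nm$ be a CP preferential relation and $\Gamma$ an inconsistent set of basic formulas in which some atom does not occur. Then, for every basic $\alpha$,
$$\Gamma\nm\alpha\quad\text{iff}\quad\Gamma\vdash\alpha.$$
\end{description}
\end{proposition}

\begin{proof}
{\it Proof of $(0)$.} Let $\mu$ be coherent. For $V\in\bD\setminus\bC$, put $\nu(V):=\mu(V)$. For $V\in\bD\cap\bC$, let $\nu(V)$ be the set of consistent valuations in $V$. By Lemma~\ref{lemTheta}~$(0)$, this set is non-empty, so $\nu$ is CP.

Let $V\subseteq W$ be definable. If $W\notin\bC$, then $V\notin\bC$, and the conditions for $\nu$ at $V,W$ are those for $\mu$. Suppose $W\in\bC$. If $\nu(W)$ meets $V$, then $V\in\bC$ and $\nu(V)=\nu(W)\cap V$. This gives Coherence at $V,W$. As $\nu(W)\neq\emptyset$, it gives Local Monotonicity at $V,W$ too.

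\step{Proof of $(1)$.} Direction ``$\leftarrow$'' holds for every choice function.

Direction: ``$\rightarrow$''. Let $\mu$ be a CP coherent choice function defining $\nm$. Suppose $\Gamma\nm\alpha$ and $v_0\in M_\Gamma$. Let $r$ be an atom absent from $\Gamma$, and obtain $u$ from $\bar v_0$ by giving $r$ the value $\bot$. Then $u\leq\bar v_0$, and $u$ satisfies $\Gamma$ in $\FOUR$.

Take $v\asymp w$ with traces $u$ and $u^*$, by Lemma~\ref{lemTheta}~$(1)$. Then $v\in M_\Gamma$ and $w\models r\wedge\neg r$. By Lemma~\ref{lemKey}, some $v'\in M_{T(\mu(M_\Gamma))}$ is compatible with $w$. We have $v'\models\alpha$ and
$$\overline{v'}\leq\bar w^*=u\leq\bar v_0.$$
Since $\alpha$ is basic, $v_0\models\alpha$.
\end{proof}
Both parts carry over to the discriminative version. In $(0)$, the two choice functions agree outside $\bC$. In $(1)$, we apply the result to $\alpha$ and to $\neg\alpha$.

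\begin{remark}
Take $\FOUR$ with infinitely many atoms. Suppose a CP preferential relation ignores unrelated conflicts, in the sense that $\Gamma\nm\alpha$ implies $\Gamma\cup\{a,\neg a\}\nm\alpha$ whenever the atom $a$ occurs neither in $\Gamma$ nor in $\alpha$. Then it coincides with $\vdash$ on {\it all} finite sets of premises. Indeed, Proposition~\ref{propDich} yields $\Gamma\cup\{a,\neg a\}\vdash\alpha$. Giving $a$ the value $\top$ in any model of $\Gamma$, we get $\Gamma\vdash\alpha$.
\end{remark}

\subsection{The definability preserving case}\label{secDP}

The purely syntactic characterizations of \cite{BN05a} concern DP relations. For these, in both many-valued structures of that paper, the collapse needs no omitted atom.

\begin{proposition}\label{propDP}
Consider a De Morgan structure satisfying Contraposition (e.g.\ $\FOUR$), or the $J_3$ structure. If $\mu$ is a CP DP coherent choice function, then $\mu(W)=W$ for every $W\in\bD\setminus\bC$.
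\end{proposition}

\begin{proof}
Let $v\in W$. We will show:

\smallskip\noindent
$(0)$\quad there is $z$ such that $\{v,z\}\in\bC$ and every $w\asymp z$ satisfies $T(w)\subseteq T(v)$.

\smallskip\noindent
Given $(0)$, put $V:=W\cup M_{T(z)}$. Then $V\in\bD\cap\bC$, so $\mu(V)\in\bD\cap\bC$. Take compatible $w,w'\in\mu(V)$. They are not both in $W$, so we may suppose $w'\in M_{T(z)}$. Then $w\asymp z$, whence $T(w)\subseteq T(v)$. As $\mu(V)$ is definable and contains $w$, it contains $v$. By Coherence, $v\in\mu(W)$.

\step{Proof of $(0)$.} Case~1: the structure is $J_3$. Take a classical $z\leq v$. It is consistent, and $w\asymp z$ implies $w\leq z^*=z\leq v$.

Case~2: Contraposition holds. We claim that some $z$ satisfies exactly those $\alpha$ for which $v\not\models\neg\alpha$. Otherwise, Compactness gives finitely many $\alpha_i$ and $\beta_j$ with $v\not\models\neg\alpha_i$, $v\models\neg\beta_j$, and $\bigwedge_i\alpha_i\vdash\bigvee_j\beta_j$. By Contraposition, $v$ satisfies some $\neg\alpha_i$, which is impossible.

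Clearly $z\asymp v$. If $w\asymp z$ and $w\models\alpha$, then $z\not\models\neg\alpha$. Thus $v\models\neg\neg\alpha$, and so $v\models\alpha$.
\end{proof}
In these structures, the two ingredients of a CP DP preferential-discriminative relation therefore never act on the same premises. If $\Gamma$ is consistent, no conclusion is discarded. If $\Gamma$ is inconsistent, no model is discarded.

\subsection{The four-valued case}\label{secExp}

An {\it expansion of $\FOUR$} is the structure obtained by adding arbitrary four-valued truth tables to the matrix of $\FOUR$. It is a De Morgan structure. We show that its CP relations are governed by two relations on truth values:
\begin{align*}
G&:=\{(x,y):x=y^*\}=\{(\vt,\vt),(\vf,\vf),(\top,\bot),(\bot,\top)\},\\
R&:=\{(x,y):x\subseteq y^*\}=G\cup\{(\vt,\bot),(\vf,\bot),(\bot,\vt),(\bot,\vf),(\bot,\bot)\}.
\end{align*}
A connective {\it preserves} a set of pairs if that set is closed under it, coordinate by coordinate. The connectives preserving $G$ are called harmonious in \cite{PreB}.

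\begin{definition}
An expansion has {\it type I} if all its connectives preserve $R$. It has {\it type II} if it does not have type I and all its connectives preserve $G$. Otherwise, it has {\it type III}.

Let $W\in\bD\setminus\bC$. The set $P(W)$ of {\it protected} elements of $W$ is
$$P(W):=\begin{cases}
\{v : v \text{ is $\leq$-minimal in $W$ and $v^*$ is inconsistent}\} & \text{in type I},\\
\{v\in W : v^* \text{ is inconsistent}\} & \text{in type II},\\
\emptyset & \text{in type III}.
\end{cases}$$
\end{definition}
For instance, $\FOUR$ has type I. Adding conflation as a connective gives type II, as it sends $(\bot,\bot)$ to $(\top,\top)$. Now add instead the implication of \cite{AA98}, where $x\supset y$ is $y$ if $1\in x$ and $\vt$ otherwise. This gives type III, as $(\top,\bot)\supset(\vf,\vf)=(\vf,\vt)$.

\begin{proposition}\label{propExp}
Let $\nm$ be a preferential relation in an expansion of $\FOUR$. Then $\nm$ agrees on all inconsistent sets of premises with some CP preferential relation iff, for every inconsistent $\Gamma$ and every $\alpha$,
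$$\Gamma\nm\alpha\quad\text{implies}\quad P(M_\Gamma)\subseteq M_\alpha.$$
\end{proposition}
Before the proof, we describe compatibility in each type.

\begin{lemma}\label{lemTypes}
\begin{description}
\item[$(0)$] In type I, $v\asymp w$ iff $v\leq w^*$. In particular, $v$ is inconsistent iff it gives $\top$ to an atom.
\item[$(1)$] In type II, $v\asymp v^*$ for all $v$. If $v\asymp w$ and both are inconsistent, then $w=v^*$.
\item[$(2)$] In type III, two inconsistent valuations are never compatible.
\end{description}
\end{lemma}

\begin{proof}
Put $S:=\{(v(\alpha),w(\alpha)):\alpha\in\cF\}$. This is the least set that contains the pairs $(v(a),w(a))$, $a\in\cA$, and is preserved by all connectives. Moreover, $v\asymp w$ iff $S\subseteq R$. This proves $(0)$ and the first claim of $(1)$.

Suppose $v\asymp w$ and both are inconsistent. Each gives $\top$ to some formula, to which the other must give $\bot$. With the constants, this shows $G\subseteq S\subseteq R$. Now,
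\begin{align*}
(\bot,\bot)\vee(\top,\bot)&=(\vt,\bot), & (\bot,\vt)\wedge(\top,\bot)&=(\vf,\bot),\\
(\vt,\bot)\wedge(\bot,\top)&=(\bot,\vf), & (\vf,\bot)\vee(\bot,\vf)&=(\bot,\bot).
\end{align*}
By the first line and negation, if $S$ meets $R\setminus G$, then $(\vt,\bot)\in S$. By the second line and negation, $S$ is then all of $R$. So $S=G$ or $S=R$. As all connectives preserve $S$, type III is excluded, and type II forces $S=G$.
\end{proof}
We can now prove {\bf Proposition~\ref{propExp}}.

\begin{proof}
Direction: ``$\rightarrow$''. Let $\mu$ be a CP coherent choice function whose relation agrees with $\nm$ on inconsistent premises. Let $\Gamma$ be inconsistent, $\Gamma\nm\alpha$, $W:=M_\Gamma$, and $v\in P(W)$. The type is I or II, so $v\asymp v^*$. Also, $v^*$ is inconsistent. By Lemma~\ref{lemKey}, there is $v'\in M_{T(\mu(W))}\subseteq W\cap M_\alpha$ with $v'\asymp v^*$.

In type I, $v'\leq v$, so $v'=v$ by minimality. In type II, $v'$ is inconsistent because it lies in $W$, so $v'=v$ by Lemma~\ref{lemTypes}~$(1)$. In both cases, $v\models\alpha$.

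\medskip
Direction: ``$\leftarrow$''. Let $\mu$ be a coherent choice function defining $\nm$. For $W\in\bD\setminus\bC$, put $f(W):=M_{T(\mu(W))}$. By hypothesis, $P(W)\subseteq f(W)$. We use the construction $\mu_f$ of \cite{BN05a}, which builds on \cite{Sch04}:
$$\nu(V):=\{v\in V : v\in f(W) \text{ for all } W\in\bD\setminus\bC \text{ with } v\in W\subseteq V\}.$$
Shrinking $V$ only removes constraints on $v$, so $\nu$ is coherent. If $V\in\bD\setminus\bC$, then $\mu(V)\subseteq\nu(V)$ by Coherence of $\mu$, and $\nu(V)\subseteq f(V)$. Hence $T(\nu(V))=T(\mu(V))$. It remains to show that $\nu$ is CP. Let $V\in\bD\cap\bC$.

Case~1: $V$ contains a consistent valuation. That valuation belongs to no $W\notin\bC$. So it belongs to $\nu(V)$, and $\nu(V)\in\bC$.

Case~2: all elements of $V$ are inconsistent. Take compatible $v,w\in V$. By Lemma~\ref{lemTypes}~$(2)$, the type is I or II.

Case~2.1: type II. Then $v^*=w$ and $w^*=v$ are inconsistent. Each of $v,w$ is thus protected in every $W\in\bD\setminus\bC$ containing it. So $v,w\in\nu(V)$.

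Case~2.2: type I. On any finite set of atoms, the pointwise intersection of a non-empty chain in $V$ agrees with a member of the chain. It therefore belongs to $V$. By Zorn's lemma, every element of $V$ lies above a minimal one. By Lemma~\ref{lemTypes}~$(0)$, lowering valuations keeps them compatible, so we may take $v$ and $w$ minimal in $V$.

Now $w$ gives $\top$ to an atom and $w\leq v^*$, so $v^*$ is inconsistent. Symmetrically, so is $w^*$. Each of $v,w$ is thus protected in every $W\in\bD\setminus\bC$ that contains it and is included in $V$. Again $v,w\in\nu(V)$.
\end{proof}
When an atom is omitted, the strongest possible inference takes a simple form.

\begin{proposition}\label{propStrong}
In an expansion of $\FOUR$, let $\Gamma$ be inconsistent and suppose some atom occurs neither in $\Gamma$ nor in $\alpha$. Then a CP preferential relation with $\Gamma\nm\alpha$ exists
\begin{description}
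\item[$(0)$] in type I, iff all $\leq$-minimal models of $\Gamma$ satisfy $\alpha$;
\item[$(1)$] in type II, iff $\Gamma\vdash\alpha$;
\item[$(2)$] in type III, always.
\end{description}
\end{proposition}

\begin{proof}
Direction: ``$\rightarrow$''. In type I, every minimal model gives $\bot$ to the omitted atom, so it is protected. In type II, giving $\bot$ to that atom turns any model of $\Gamma$ into a protected one, without changing the value of $\alpha$. Apply Proposition~\ref{propExp}.

Direction: ``$\leftarrow$''. Apply Proposition~\ref{propExp} to the coherent function that chooses, respectively, the minimal elements, all elements, or no element.
\end{proof}
The bound in $(0)$ is inference from $k$-minimal models in the sense of Arieli and Avron \cite{AA98}. It can exceed $\vdash$. Add to $\FOUR$ the connective $\epsilon$ that sends $\top$ to $\bot$ and fixes the other values. Since $\epsilon(x)\subseteq x$, the expansion has type I, and so it is wild. The minimal model of $\{p,\neg p,q\}$ satisfies $\epsilon q$, although this set does not entail $\epsilon q$. Hence the restriction to basic formulas in Proposition~\ref{propDich}~$(1)$ cannot be dropped.

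\subsection{The case of finitely many defaults}\label{secBases}

We turn to several prescribed inferences, whose premises may be consistent or not.

\begin{definition}
A {\it default} is a pair of formulas $\gamma\Rightarrow\alpha$, and $\gamma$ is its {\it antecedent}. It is {\it trivial} if $\gamma\vdash\alpha$. A {\it base} is a finite set $K$ of defaults. A choice function {\it accepts} $K$ iff $\mu(M_\gamma)\subseteq M_\alpha$ for each $\gamma\Rightarrow\alpha$ in $K$. The base is {\it safe} iff a CP coherent choice function accepts it, and {\it DP-safe} iff a CP DP coherent one does.

For $d=(\gamma\Rightarrow\alpha)$, put $U_d:=M_\gamma$ and $E_d:=M_\gamma\setminus M_\alpha$. For $I\subseteq K$, put
$$U_I:=\bigcup_{d\in I}U_d,\qquad E_I:=\bigcup_{d\in I}E_d,\qquad N_I:=U_I\setminus E_I.$$
In $\FOUR$, put also $N'_I:=U_I\setminus\down E_I$, where $\down E$ is the set of valuations lying $\leq$-below an element of $E$.
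\end{definition}
Thus $E_I$ collects the exceptions to the defaults of $I$. Classically, $N_I\neq\emptyset$ says that $I$ tolerates one of its members \cite{Ada75,GP91}. The sets $N_I$ are closed. So are the sets $N'_I$, which depend on finitely many atoms.

\begin{lemma}\label{lemBase}
Let $K$ be a base in a De Morgan structure.
\begin{description}
\item[$(0)$] If a coherent $\mu$ accepts $K$ and $U_I\subseteq V\in\bD$, then $\mu(V)\cap E_I=\emptyset$.
\item[$(1)$] Choose sets $X_d\supseteq E_d$ and put $X_I:=\bigcup_{d\in I}X_d$. For each $V\in\bD$, there is a largest $I\subseteq K$ with $U_I\setminus X_I\subseteq V$; call it $I(V)$. The function $\mu(V):=V\setminus X_{I(V)}$ is coherent and LM, accepts $K$, and satisfies $U_{I(V)}\setminus X_{I(V)}\subseteq\mu(V)$.
\end{description}
\end{lemma}

\begin{proof}
{\it Proof of $(0)$.} For $d\in I$, we have $\mu(V)\cap E_d\subseteq\mu(U_d)\cap E_d=\emptyset$.

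\step{Proof of $(1)$.} The family of those $I$ with $U_I\setminus X_I\subseteq V$ contains $\emptyset$ and is closed under unions. So $I(V)$ exists, and the last inclusion is clear. As $I(V)$ grows with $V$, $\mu$ is coherent. If $\mu(W)\subseteq V\subseteq W$, the last inclusion gives $I(W)\subseteq I(V)$, whence $\mu(V)\subseteq\mu(W)$. Finally, $d\in I(U_d)$, so $\mu(U_d)\cap E_d=\emptyset$.
\end{proof}

\begin{proposition}\label{propSafe}
Let $K$ be a base in a De Morgan structure.
\begin{description}
\item[$(0)$] $K$ is safe iff, for all $I\subseteq K$ and all compatible $v,w$,
$$(U_I\cup\{v,w\})\setminus E_I\in\bC.$$
In that case, $K$ is even accepted by a CP LM coherent choice function.
\item[$(1)$] If all antecedents are consistent, $K$ is safe iff $N_I\in\bC$ for every non-empty $I\subseteq K$.
\item[$(2)$] If the structure is tame, $K$ is safe iff the set $K_0$ of its defaults with consistent antecedents is safe.
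\item[$(3)$] In $\FOUR$, $K$ is DP-safe iff $N'_I\in\bC$ for every non-empty set $I\subseteq K$ of non-trivial defaults.
\end{description}
\end{proposition}

\begin{proof}
{\it Proof of $(0)$.} Direction: ``$\rightarrow$''. Suppose the displayed set is included in $M_{\beta\wedge\neg\beta}$. The definable set $V:=U_I\cup M_{\beta\wedge\neg\beta}$ contains $v$ and $w$, because $E_I\subseteq U_I$. So $V\in\bC$. By Lemma~\ref{lemBase}~$(0)$, any coherent $\mu$ accepting $K$ has $\mu(V)\subseteq V\setminus E_I\subseteq M_{\beta\wedge\neg\beta}$. Hence it is not CP.

Direction: ``$\leftarrow$''. Take $\mu$ from Lemma~\ref{lemBase}~$(1)$ with $X_d=E_d$. Any $V\in\bD\cap\bC$ contains a compatible pair $v,w$. For $I=I(V)$, the displayed set is included in $\mu(V)$. So $\mu(V)\in\bC$.

\step{Proof of $(1)$.} The condition in $(0)$ always holds for $I=\emptyset$. For $I\neq\emptyset$, the displayed set includes $N_I$. It equals $N_I$ when the pair is taken in $U_I$, which is possible by Lemma~\ref{lemPair}.

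\step{Proof of $(2)$.} Subsets of safe bases are safe. Conversely, suppose $K_0$ is safe. We check $(0)$ for given $I,v,w$. Note that $E_d$ contains no consistent valuation when $d\notin K_0$. If $I\cap K_0=\emptyset$, a consistent member of the pair $v,w$ lies outside $E_I$. Otherwise, by $(1)$ and Lemma~\ref{lemTheta}~$(0)$, $N_{I\cap K_0}$ contains a consistent valuation, and this valuation lies in $N_I$.

\step{Proof of $(3)$.} Every choice function accepts the trivial defaults, so suppose $K$ has none.

Direction: ``$\rightarrow$''. Let $\mu$ witness DP-safety, and let $I\neq\emptyset$. By Proposition~\ref{propDP}, all antecedents are consistent. Thus $\mu(U_I)\in\bC$. This set is upward closed and disjoint from $E_I$, so it is included in $N'_I$.

Direction: ``$\leftarrow$''. Take $\mu$ from Lemma~\ref{lemBase}~$(1)$ with $X_d=\down E_d$. The complement of $X_d$ is upward closed and depends on finitely many atoms. It is therefore defined by a disjunction of conjunctions of literals, and $\mu$ is DP. If $I(V)=\emptyset$, then $\mu(V)=V$. Otherwise, $\mu(V)\supseteq N'_{I(V)}$. So $\mu$ is CP.
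\end{proof}

\begin{remark}
Classically, a base passing the tolerance test has a ranked model \cite{Pea90}. This fails in every wild structure with a third atom $r$. The base $\{\theta\Rightarrow r\}$ is safe, by Proposition~\ref{propSafe}~$(1)$ and Lemma~\ref{lemTheta}~$(1)$. Suppose it is accepted by a CP function $\mu$ that is ranked, in the sense that $\mu(V)=\mu(W)\cap V$ whenever $V\subseteq W$ and $V$ meets $\mu(W)$. Such a function is coherent. As $\mu(M_\theta)\in\bC$, this set meets $M_{p\wedge\neg p}$. Hence $p\wedge\neg p\nm r$. By Proposition~\ref{propDich}~$(1)$, $p\wedge\neg p\vdash r$, contrary to Lemma~\ref{lemTheta}~$(1)$.
\end{remark}

\subsection{The complexity of safety}\label{secCx}

Here $\cA$ is countably infinite and there are finitely many connectives. The structure is fixed and the input is a base. Reductions are polynomial-time many-one. Recall that $\Theta^p_2$ is polynomial time with logarithmically many queries to an NP oracle.

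\begin{proposition}\label{propCx}
Consider a De Morgan structure given by a finite matrix, with $\cV\in\bC$.
\begin{description}
\item[$(0)$] If it is tame, safety is $\Theta^p_2$-complete.
\item[$(1)$] If it is wild, safety is $\Pi^p_2$-complete. Hardness holds already for basic formulas and classically satisfiable antecedents.
\item[$(2)$] In $\FOUR$, DP-safety is $\Pi^p_3$-complete.
\end{description}
\end{proposition}
If $\cV\notin\bC$, then $\bC$ is empty and every base is safe. So $(0)$ and $(1)$ settle all the remaining finite matrices in our framework. The proof is given after a construction that puts several bases side by side.

\begin{definition}
Take a finite set of {\it components} $k$, with a new atom $s_k$ for each. Put
$$\tau_k:=s_k\wedge\bigwedge_{l\neq k}\neg s_l,\qquad \omega:=\bigvee_k(s_k\wedge\neg s_k).$$
Let $\gamma^k\Rightarrow\alpha^k$ be basic defaults without the new atoms, one for each component. Their {\it sum} is
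$$\bigvee_k(\tau_k\wedge\gamma^k)\ \Rightarrow\ \omega\vee\bigvee_k(\tau_k\wedge\alpha^k).$$
For a set $I$ of sums, $I^k$ denotes the set of their $k$-th components.
\end{definition}
We will use the following observation: if $(x,y)\in R$ and neither value is $\bot$, then $x=y\in\{\vt,\vf\}$.

\begin{lemma}\label{lemSum}
In $\FOUR$, let $I$ be a set of sums. Then $N_I\in\bC$ iff $N_{I^k}\in\bC$ for some $k$. The same holds with $N'$ in place of $N$. Moreover, if some $N_{I^k}$ contains a pair of the form $u,u^*$, then so does $N_I$.
\end{lemma}

\begin{proof}
Call $u$ {\it $k$-tagged} if $u(s_k)=\vt$ and $u(s_l)=\vf$ for $l\neq k$. An element of $U_I$ gives $\bot$ to no $s_l$, and it is either tagged or a model of $\omega$. So all elements of $E_I$ are tagged. By the observation, two compatible elements of $U_I$ are $k$-tagged for the same $k$.

A $k$-tagged valuation lies in $U_I$ iff it lies in $U_{I^k}$, and in $E_I$ iff it lies in $E_{I^k}$. It also lies in $\down E_I$ iff it lies in $\down E_{I^k}$. Indeed, an element of $E_I$ above it must be $k$-tagged, and an element of $E_{I^k}$ above it can be made $k$-tagged. Thus a compatible pair in $N_I$ lies in some $N_{I^k}$, and similarly for $N'$.

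Conversely, $N_{I^k}$ and $N'_{I^k}$ do not depend on the new atoms. So both members of a pair in one of these sets can be made $k$-tagged. This keeps compatibility and the form $u,u^*$. We conclude by Lemma~\ref{lemPair}.
\end{proof}
We can now prove {\bf Proposition~\ref{propCx}}.

\begin{proof}
Let $B$ be the set of values of the matrix. Whether $v\asymp w$ depends only on the set $\{(v(a),w(a)):a\in\cA\}\subseteq B^2$, since this set generates all the pairs $(v(\alpha),w(\alpha))$. Over finitely many atoms, compatibility and consistency of valuations can therefore be checked in polynomial time, with a fixed table.

\step{Proof of $(0)$, membership.} By Lemma~\ref{lemTheta}~$(0)$, a formula is consistent iff it has a consistent model. It suffices to guess such a valuation on a non-empty finite set of atoms including those of the input, and to repeat one of its values elsewhere. So consistency of formulas is in NP.

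By Proposition~\ref{propSafe}~$(1)$ and $(2)$, $K$ is safe iff $N_I$ contains a consistent valuation for every non-empty $I\subseteq K_0$. As in \cite{GP91}, this holds iff $K_0$ can be listed as $d_1,\ldots,d_m$ so that each set $U_{d_i}\setminus E_{\{d_i,\ldots,d_m\}}$ contains a consistent valuation. For one direction, remove defaults one at a time. For the other, consider the first member of $I$ in the list.

Compute $m=|K_0|$ by binary search, with logarithmically many NP queries. Then ask whether some $m$ distinct defaults of $K$ can be listed in this way. This is one more NP query, and the defaults of such a list necessarily form $K_0$.

\step{Proof of $(0)$, hardness.} We use a theorem of Wagner \cite{Wag87,Wag90}. Given classical formulas $\varphi_1,\ldots,\varphi_{2m}$ among which the satisfiable ones form an initial segment, it is $\Theta^p_2$-hard to decide whether their number is even. We may suppose that the formulas have disjoint sets of atoms. Take components $1,\ldots,m$ and the base of defaults
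$$d_i:=(\tau_i\wedge\varphi_{2i-1}\Rightarrow\varphi_{2i}).$$

As $\cV\in\bC$, there is a consistent valuation. By substituting constants, we see that each classical assignment is the trace of a consistent valuation. Conversely, the trace of a consistent valuation lies below a classical assignment. So a basic formula is consistent iff it is classically satisfiable.

If the base is safe and $\varphi_{2i-1}$ is satisfiable, then $N_{\{d_i\}}\in\bC$, so $\varphi_{2i}$ is satisfiable. Conversely, suppose $\varphi_{2i}$ is satisfiable whenever $\varphi_{2i-1}$ is. For $d_i\in K_0$, a consistent model of $\tau_i\wedge\varphi_{2i-1}\wedge\varphi_{2i}$ satisfies no other $\tau_l$. So it lies in $N_I$ for every $I$ containing $d_i$, and the base is safe. Hence safety is equivalent to the number being even.

\step{Proof of $(1)$, membership.} The set in Proposition~\ref{propSafe}~$(0)$ is the union of a closed set and a finite set, hence compact. So the criterion reads: for all $I$ and all $v\asymp w$, the set $(U_I\cup\{v,w\})\setminus E_I$ contains a compatible pair. This is a $\Pi^p_2$ condition, provided we may evaluate it over a set $\cA'$ consisting of the atoms of $K$ and $|B|^2$ others.

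To justify this, let $\sigma:\cA\to\cA'$ be the identity on $\cA'$. Restriction to $\cA'$ and composition with $\sigma$ both preserve compatibility, and neither affects membership in $U_I$ or $E_I$. Suppose $v=v\circ\sigma$ and $w=w\circ\sigma$. Then $v\asymp w$ iff their restrictions are compatible. Moreover, the two operations map the set $(U_I\cup\{v,w\})\setminus E_I$ and its counterpart over $\cA'$ into each other. So one contains a compatible pair iff the other does.

Every pair over $\cA'$ is the restriction of such a pair $v,w$. Conversely, every pair $v,w$ has this form for some $\cA'$ and $\sigma$: choose the extra atoms so as to realize all the pairs $(v(a),w(a))$. The names of the extra atoms do not matter, so the claim follows.

\step{Proof of $(1)$, hardness.} Let $\forall X\,\exists Y\,\varphi$ be a quantified Boolean sentence, with $X=\{x_1,\ldots,x_n\}$ and $n\geq1$. Put $\ell_j^1:=x_j$, $\ell_j^0:=\neg x_j$, and $\lambda:=\bigwedge_{a\in X\cup Y}(a\vee\neg a)$. Let $q_0,q_1$ be new atoms. The base $K$ has a default $d_j^b$ for each $j\in\{1,\ldots,n\}$ and $b\in\{0,1\}$. It is a sum over one main component and, for each $i\in\{1,\ldots,n\}$, two auxiliary components:
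$$\begin{array}{l|l|l}
\text{component of } d_j^b & \text{if } i=j & \text{if } i\neq j\\ \hline
\mathrm{neither}_i & \true\Rightarrow\false & \true\Rightarrow\true\\
\mathrm{both}_i & q_b\wedge\neg q_b\Rightarrow\true & \false\Rightarrow\true
\end{array}$$
The main component of $d_j^b$ is $\lambda\wedge\varphi\Rightarrow\ell_j^b$.

We first work in $\FOUR$. Let $I\subseteq K$ be non-empty.
\begin{itemize}
\item For $k=\mathrm{neither}_i$, the set $N_{I^k}$ is $\cV$ if $I$ contains neither $d_i^0$ nor $d_i^1$. It is empty otherwise.
\item For $k=\mathrm{both}_i$, it is the union of the $M_{q_b\wedge\neg q_b}$ with $d_i^b\in I$. This is in $\bC$ iff $I$ contains both $d_i^0$ and $d_i^1$. It then contains $u$ and $u^*$, where $u(q_0)=\top$ and $u(q_1)=\bot$.
\end{itemize}
By Lemma~\ref{lemSum}, $N_I\in\bC$ unless $I=\{d_1^{b_1},\ldots,d_n^{b_n}\}$ for some $b_1,\ldots,b_n$. For such an $I$, only the main component matters. Its set is defined by $\lambda\wedge\varphi\wedge\bigwedge_j\ell_j^{b_j}$. Compatible models of $\lambda$ are classical on $X\cup Y$. Hence this set is in $\bC$ iff $\exists Y\,\varphi(b_1,\ldots,b_n,Y)$ is true, and it then contains a classical $u=u^*$. So all the $N_I$ with $I\neq\emptyset$ are in $\bC$ iff the sentence is true.

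Now consider the given wild structure. There, $N_I$ consists of the valuations whose trace lies in the $N_I$ of $\FOUR$. Compatible valuations have compatible traces. Conversely, whenever $N_I\in\bC$ in $\FOUR$, we found a witness of the form $u,u^*$, and Lemma~\ref{lemTheta}~$(1)$ lifts it to a compatible pair. Thus $N_I\in\bC$ holds in one structure iff it holds in the other.

Each antecedent has a classical model, thanks to the component $\mathrm{neither}_1$. It is therefore consistent, again by Lemma~\ref{lemTheta}~$(1)$. By Proposition~\ref{propSafe}~$(1)$, $K$ is safe iff the sentence is true.

\step{Proof of $(2)$, membership.} By Proposition~\ref{propSafe}~$(3)$, DP-safety says the following. For every non-empty $I$ and every choice of one element in each $E_d$, $d\in I$, there are compatible $v,w\in U_I$ such that no $u\in E_I$ lies above $v$ or above $w$. Only the atoms of $K$ matter, so this is a $\Pi^p_3$ condition.

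\step{Proof of $(2)$, hardness.} Consider a sentence $\forall X\,\exists Y\,\forall Z\,\varphi$. Take new atoms $z^0,z^1$ for each $z\in Z$. Write $\neg\varphi$ in negation normal form, replace each literal $z$ by $\neg z^1$ and each literal $\neg z$ by $\neg z^0$, and call the result $\psi$. Put
$$\lambda':=\lambda\wedge\bigwedge_{z\in Z}(z^0\wedge z^1),\qquad
\chi:=\bigvee_{a\in X\cup Y}(a\wedge\neg a)\vee\bigvee_{z\in Z}(\neg z^0\wedge\neg z^1).$$
Define $K$ as before, but let $i$ and $j$ range over $\{0,\ldots,n\}$ and change the main components. That of $d_j^b$ is now $\lambda'\Rightarrow\ell_j^b$ for $j\geq1$, and $\lambda'\wedge\psi\Rightarrow\chi$ for $j=0$.

No $d_j^b$ is trivial, because of its component $\mathrm{neither}_j$. In the auxiliary components, the sets of exceptions are $\emptyset$ or $\cV$, so $N'$ and $N$ coincide there. By Proposition~\ref{propSafe}~$(3)$ and Lemma~\ref{lemSum}, $K$ is DP-safe iff $N'_J\in\bC$ whenever $J$ is the set of main components of some $\{d_0^{b_0},\ldots,d_n^{b_n}\}$.

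Fix such a $J$. We have $U_J=M_{\lambda'}$. Call $u$ {\it normal} if it is classical on $X\cup Y$ and gives $\vt$ to all the atoms $z^b$. Both members of a compatible pair in $M_{\lambda'}$ are normal. Let $u$ be normal.
\begin{itemize}
\item For $j\geq1$, $u$ lies below an exception to $\lambda'\Rightarrow\ell_j^{b_j}$ iff $u\not\models\ell_j^{b_j}$.
\item A valuation $u'\geq u$ fails $\chi$ iff it agrees with $u$ on $X\cup Y$ and, for each $z$, raises at most one of $z^0,z^1$ to $\top$. It then encodes a partial assignment to $Z$, where raising $z^b$ means $z=b$. The formula $\psi$ is positive in the literals $\neg z^b$, so completing that assignment preserves its satisfaction. Hence $u$ lies below an exception to $\lambda'\wedge\psi\Rightarrow\chi$ iff some assignment to $Z$ falsifies $\varphi$ under the values of $u$ on $X\cup Y$.
\end{itemize}
So $N'_J\in\bC$ implies $\exists Y\,\forall Z\,\varphi(b_1,\ldots,b_n,Y,Z)$. Conversely, a witness for $Y$ gives a classical normal valuation in $N'_J$, so that $N'_J\in\bC$. Thus $K$ is DP-safe iff the sentence is true.
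\end{proof}

\section{Conclusion}\label{secConc}

In a De Morgan structure, the cost of Coherency Preservation depends on whether a disjunction of two contradictions can be consistent. If it cannot, the consistency of a set of premises is witnessed by one valuation, and the classical tolerance test survives. If it can, two valuations may be needed, each inconsistent by itself. Coherence then makes the choice in an inconsistent set constrain the choice in its consistent supersets. This produces the collapse of Proposition~\ref{propDich}~$(1)$, and such pairs also drive the hardness proofs in Proposition~\ref{propCx}~$(1)$ and $(2)$.

In $\FOUR$ with infinitely many atoms, a system that draws more than the monotonic conclusions from a finite inconsistent set must therefore give up Coherence or Coherency Preservation. Alternatively, it can change the language, and with it the sets that count as consistent. Propositions~\ref{propExp} and~\ref{propStrong} say exactly what each truth-functional expansion makes possible.

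\end{document}
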